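# The Communication Price of Heterogeneity in Distributed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $M$ agents that cooperate on a $K$-armed stochastic bandit, each with its own subset of the arms and its own action rate. Sharing all observations gives regret $O(H\log T)$, where $H=\sum_{i:\tilde\Delta_i>0}1/\tilde\Delta_i$ and $\tilde\Delta_i$ is the smallest positive local gap of arm $i$. Identical agents attain this regret with $O(M\log T)$ messages, however many arms there are. We ask how many more messages heterogeneous agents need.

For regret $\rho H\log T$ with high probability, we give algorithms that send $\tilde O(M+\min\{K,\;M^2+K\rho^{-\Omega(\rho)}\})$ messages in every system. We also prove worst-case lower bounds of $\tilde\Omega(\min\{M^2,K2^{-O(\rho)}\})$ and $\tilde\Omega(K\rho^{-O(\rho)})$. Thus, for $K\ge M$, regret $O(H\log T)$ costs $\tilde\Theta(K)$ messages. A factor $O(\log K/\log\log K)$ in regret removes the dependence on $K$, but a cost quadratic in $M$ remains.

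## 1 Introduction

In a stochastic multi-armed bandit, a learner pays regret to find out which arms are inferior [1]. Cooperating learners can pay this cost once instead of once each, provided that they communicate. For homogeneous agents, who have the same arms and act in every round, very little communication is needed. The number of messages can be independent of the horizon [2, 3]. It can also be independent of the number of arms: Wang, Hu, Chen and Wang [4] obtain near-optimal gap-dependent regret with $O(M\log T)$ messages.

### 1.1 Communication among Heterogeneous Agents

Yang, Chen, Hajiesmaili, Lui and Towsley [5] introduced the model AC-CMA2B, in which agents have different local arm sets and action rates, and each competes with its best local arm. Their algorithm CO-AAE has regret $O(H\log T)$ and sends $O(\sum_i M\log T/\tilde\Delta_i^2)$ messages. They ask for the least communication compatible with such regret.

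Their bound contains the product $MK$, whereas the homogeneous bound is nearly linear in $M$ alone. This suggests a question about the size of the system, rather than the horizon or the gaps:

> Does heterogeneity itself force agents to communicate more? Must they discuss the arms individually, and must every agent learn about every other?

### 1.2 Motivating Application

Consider the advertising application of [5], where each product has a server that selects from its own list of admissible ads. The lists overlap and traffic differs between products. With thousands of servers and millions of ads, the difference between $M$, $M^2$, $K$ and $MK$ messages matters much more than a factor $\log T$.

### 1.3 Contributions

First, we identify two separate costs of heterogeneity. Overlapping local sets force $\tilde\Omega(\min\{M^2,K\})$ messages at regret $O(H\log T)$, even when all rates are equal and all sets are public. Unequal rates force $\tilde\Omega(K\rho^{-O(\rho)})$ messages at high-probability regret $\rho H\log T$. This holds even if the learning agents share all their arms except one each.

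Second, we present CO-DISPATCH, which has regret $O(H\log T)$ and sends $\tilde O(M+K)$ messages, whatever the gaps.

Last, we present CO-SCAN, which has regret $O(\rho H\log T)$ and sends $\tilde O(M^2+K\rho^{-\rho})$ messages. Both algorithms allow arbitrary local sets, rates and bounded delays, with an additive regret term that is nearly linear in $M$.

The closest earlier work is [4, 5]. The on-demand protocol of Chen et al. [6] also covers local arm sets, but its messages carry an entry for each arm and pass between all pairs of agents. Regret with local sets and freely shared observations is studied in [7, 8, 9]. The message lower bound of [4] is $\Omega(M)$. We know of no earlier lower bound for this model that is quadratic in $M$ or polynomial in $K$.

Several techniques are borrowed:

- Allotting arms by shared randomness comes from [4].
- Retesting arms on a coarse sequence of accuracies comes from the constant-space algorithm of Liau et al. [10], which has a similar $\log/\log\log$ overhead.
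- Theorem 1 bounds the traffic at each agent separately, as in [11]. Thresholded pull counts serve as an information bottleneck in [12] as well.
- Theorem 2 adapts the direct-sum, path and cut-and-paste arguments of [13] and their statistical form in [14].

## 2 Model and Preliminaries

### 2.1 System Model

A *system* has agents $\mathcal A=\{1,\dots,M\}$, arms $\mathcal K=\{1,\dots,K\}$ and a horizon $T\ge\max\{M,K,5\}$. Agent $j$ has a nonempty local set $\mathcal K_j$, and these sets cover $\mathcal K$. The agent pulls a local arm in rounds $\omega_j,2\omega_j,\dots$, so its action rate is $\theta_j=1/\omega_j$.

An *instance* assigns a Bernoulli mean $\mu_i$ to each arm. Rewards are independent. Each agent has a unique best local arm $i_j^*$, with mean $\mu_j^*$.

Agents know the system and share a random string. They may send messages in any round. A message has one recipient and $O(\log T)$ bits, enough for an arm index or a reward count. If sent after the pulls of round $t$, it arrives before the pulls of round $t+d_{j_1,j_2}$, where the fixed delays satisfy $1\le d_{j_1,j_2}\le d$.

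### 2.2 Performance Metrics

Let $\Delta_{ji}=\mu_j^*-\mu_i$. The regret $R_T$ is the sum of $\Delta_{ji}$ over all pulls, where $j$ is the agent and $i$ the arm pulled. The communication complexity $C_T$ is the total number of messages.

### 2.3 Additional Notations and Terminologies

Let $\mathcal A_i=\{j:i\in\mathcal K_j\}$. Following [5], $\tilde\Delta_i$ is the least positive $\Delta_{ji}$ over $j\in\mathcal A_i$, or zero if there is none. Put
$$H=\sum_{i:\tilde\Delta_i>0}\frac1{\tilde\Delta_i},\qquad \Lambda=\ln T.$$
A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\Lambda$.

A policy is *$\rho$-efficient in expectation* if $\mathbb E R_T\le\rho H\Lambda+T^{1/10}$ on every instance. It is *$\rho$-efficient with high probability* if, on every instance,
$$\mathbb P\big(R_T>\rho H\Lambda+T^{1/10}\big)\le 1/T .$$
The large additive allowance only strengthens the lower bounds. Our algorithms need much less.

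## 3 Algorithms

Both algorithms eliminate arms, with one agent acting as coordinator. They have an integer parameter $\lambda\ge2$.

### 3.1 Confidence Intervals and Tests

Define
$$a=\lceil3\Lambda\rceil,\quad \mathrm{CI}(n)=\sqrt{a/n},\quad \delta_\ell=\lambda^{-\ell},\quad n_\ell=4a\lambda^{2\ell},\quad L=\lceil\log_2T\rceil,\quad Q=8L^2 .$$
Note that $\mathrm{CI}(n_\ell)=\delta_\ell/2$.

Each agent has a lower estimate $v_j$ of $\mu_j^*$, initially zero. The *floor* of arm $i$ is
$$V_i=\min_{j\in\mathcal A_i}v_j .$$
Comparing an arm with its floor, rather than with the tester's own estimate, makes the outcome useful to everyone who holds the arm.

Each arm has a level $\ell(i)$, initially 1. A *level-$\ell$ test* collects fresh samples of the arm. When it is checked with $n\ge1$ samples of mean $\hat\mu$:

- it *fails* if $\hat\mu+\mathrm{CI}(n)<V_i$;
- otherwise it *passes* if $n=n_\ell$;
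- otherwise it continues.

A pass replaces $v_j$ by $\max\{v_j,\hat\mu-\delta_\ell/2\}$ for every $j\in\mathcal A_i$. After a test ends, the arm is either discarded or moved up one level, as specified below.

The candidate set $\mathcal C_j$ starts as $\mathcal K_j$. Arm $i$ leaves it permanently when $i$ is discarded or
$$V_i+\delta_{\ell(i)-1}<v_j. \tag{1}$$
The level of agent $j$ is $\ell_j=\min_{i\in\mathcal C_j}\ell(i)$. The agent is *eligible* for $i$ if $i\in\mathcal C_j$ and $\ell(i)=\ell_j$.

Time is divided into epochs. An epoch that starts after $t$ rounds has a working period of $\lceil(t+1)/(2Q)\rceil$ rounds, followed by a pause of $2d$ rounds. Estimates, levels and candidate sets change only during pauses. In a pause, agents report to the coordinator, receive its reply, and pull arbitrary local arms. The number of epochs is $E=O(Q\Lambda)=O(\Lambda^3)$.

### 3.2 CO-DISPATCH: Testing Listed Arms

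An arm is *listed* if the coordinator runs its tests. In CO-DISPATCH, all arms start listed and $\lambda=2$.

**Selection Policy.** At the start of an epoch, a listed arm whose current test has $n$ samples requests $\min\{n+1,\,n_{\ell(i)}-n\}$ pulls. The coordinator goes through the agents in order. It gives each agent outstanding pulls of arms for which that agent is eligible, one arm after another, until none remain or the agent's working period is full. The pulls of one arm given to one agent form a *job*.

Pulls that belong to tests are *work pulls*. Other pulls in a working period are *spare*. An agent with a spare pull is *idle* in that epoch.

After each work pull, the agent appends the arm to a private queue. On a spare pull, it removes an entry from the queue and pulls that arm. If the queue is empty, it pulls any local arm. Only the rewards of work pulls are used.

**Communication Policy.** Agents report the total reward of each job. The coordinator then does the following:

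1. It checks the listed tests against the old floors.
2. It updates the estimates $v_j$.
3. It checks the continuing listed tests against the new floors.
4. It discards the listed arms that failed and moves those that passed up one level.
5. It updates the candidate sets and sends the next jobs.

### 3.3 CO-SCAN: Testing Arms without Naming Them

CO-SCAN has a parameter $\rho\ge2$ and uses $\lambda=\lceil\sqrt\rho\rceil$ and $\Gamma=\rho^\rho$. All arms start *unlisted*. Listed arms and spare pulls are handled as above.

**Selection Policy.** Let $b_j$ count the epochs in which agent $j$ has been idle since reaching its current level. In each epoch, every unlisted arm that has an eligible agent is allotted to exactly one such agent. Agent $j$ is chosen with probability proportional to $2^{b_j}$. These draws use the shared string and are independent across arms and epochs.

After its jobs, an agent tests its allotted arms in index order, checking after every pull. The arms whose tests it finishes form its *batch* $\mathcal B$.

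- If at most $1+|\mathcal B|/\Gamma$ arms passed, the batch is *closed*. Its failed arms are discarded. Its passed arms become listed and move up one level.
- Otherwise the batch is *open*. All its arms, including the failed ones, stay unlisted and move up one level.
- If the working period ends during a test, that arm becomes listed and its test restarts from zero samples. Arms that were not reached are unchanged.

**Communication Policy.** In addition to job results, each agent reports:

- its batch size, and flags saying whether it was idle, whether the batch is closed, and whether a test was interrupted;
- for each agent $h$, the largest empirical mean among the passed arms of $\mathcal B\cap\mathcal K_h$;
- the indices of the passed arms, if the batch is closed.

The coordinator includes these results in its update. Along with the jobs, it sends every agent a *bulletin* containing all batch sizes, flags and triples $(v_h,\ell_h,b_h)$.

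By induction over epochs, the bulletins and the shared string determine the unlisted arms, their levels, their membership in every candidate set, and the next allotment. Allotments therefore need no messages.

## 4 Theoretical Results

### 4.1 An Overview of Our Results

Below, $c$ is a sufficiently large constant that depends only on the constant in the message length. Proofs are in Appendix A.

**Theorem 1** (Lower bound from overlapping sets). *Let $\rho,M,K\ge2$ and $T\ge(MK)^c$. There is a system with unit rates and unit delays in which every policy that is $\rho$-efficient, in either sense, has an instance with*
$$\mathbb E C_T\ge \Lambda^{-c}\min\{M^2,\,2^{-c\rho}K\}-1 .$$

An agent can leave an arm to others only if one of them can explore it cheaply. That depends on their local optima, and the proof shows that a typical agent must learn about many of these.

**Theorem 2** (Lower bound from unequal rates). *Let $\rho,K\ge2$, $M\ge c\rho$ and $T\ge(MK)^c$. There is a system with unit delays in which every policy that is $\rho$-efficient with high probability has an instance with*
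$$\mathbb E C_T\ge\Lambda^{-c}\rho^{-c\rho}K-1 .$$

Here faster agents have better private arms. A fast agent cannot wait for the slower ones, and it cannot afford to explore at the accuracy they need. Unless the agents discuss individual arms, each must repeat the coarse exploration.

**Theorem 3** (Regret). *In every system and instance, with probability at least $1-1/T$,*
$$R_T=O(H\Lambda+dM\Lambda^3)\ \text{ for CO-DISPATCH},\qquad R_T=O(\rho H\Lambda+dM\Lambda^3)\ \text{ for CO-SCAN}.$$
*The same bounds hold in expectation.*

**Theorem 4** (Communication complexity). *On every run,*
$$C_T=O(M\Lambda^3+K\Lambda^2)\ \text{ for CO-DISPATCH},$$
$$C_T=O(M^2\Lambda^3+M\Lambda^5+\rho^{-\rho}K\Lambda^2)\ \text{ for CO-SCAN}.$$

For a given system, consider the least worst-instance value of $\mathbb EC_T$ among policies that are $\rho$-efficient with high probability. Let $C^*(\rho)$ be the maximum of this value over unit-delay systems with parameters $M,K,T$. Running CO-SCAN with a small constant multiple of $\rho$, and comparing with CO-DISPATCH, gives the following.

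**Corollary 1.** *If $\rho\ge c$, $c\rho\le M\le K$ and $T\ge(MK)^c$, then*
$$\Lambda^{-c}\max\Big\{\min\{M^2,2^{-c\rho}K\},\ \rho^{-c\rho}K\Big\}-1\ \le\ C^*(\rho)\ \le\ \Lambda^c\min\Big\{K,\ M^2+\rho^{-\rho/c}K\Big\}.$$

### 4.2 Discussions

**Optimality of the Proposed Algorithms.** For constant $\rho$, Corollary 1 gives $C^*(\rho)=\tilde\Theta(K)$. Whenever $K\ge2^{c\rho}M^2$, it gives
$$C^*(\rho)=\tilde\Theta\big(M^2+K\rho^{-\Theta(\rho)}\big).$$
The second term disappears at $\rho=O(\log K/\log\log K)$. For smaller $K$, the two bounds differ by at most $2^{O(\rho)}$ and powers of $\Lambda$.

**Comparison with Homogeneous Agents.** Take $K=M^2$ and let $T$ be a large polynomial in $M$. Identical agents need only $\tilde O(M)$ messages for expected regret $O(H\log T)$ [4]. By Theorems 1, 3 and 4, heterogeneous agents need $\tilde\Theta(M^2)$ in the worst case.

**Comparison with CO-AAE.** CO-DISPATCH keeps the leading regret term of CO-AAE. In the message bound, it replaces $MK$ by $M+K$ and removes the inverse squared gaps. Unlike CO-AAE, it uses a coordinator and knowledge of the rates and horizon.

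**The Regret Benchmark.** We use the benchmark $H\log T$ of [5]. It is not optimal on every instance, because an arm that is best for some agent can be explored for free [7, 8]. Our algorithms do not claim that refinement. The lower bounds also apply to any policy with a stronger guarantee than $\rho$-efficiency.

## 5 Conclusion

Heterogeneity has a polynomial price in communication. Overlapping local sets create a cost quadratic in the number of agents. Unequal rates create a cost linear in the number of arms, which falls as $\rho^{-\Theta(\rho)}$ when regret is relaxed by a factor $\rho$.

Two questions remain open. Theorem 2 needs the high-probability guarantee, so for expected regret $O(H\log T)$ and $K\gg M^2$ we only place the answer between $\tilde\Omega(M^2)$ and $\tilde O(K)$. We also do not know whether the quadratic cost persists when $\rho\gg\log K$.

## A Proofs

We write $\mathrm{Ent}$ for entropy and $\mathrm{MI}$ for mutual information. Rewards are read from independent i.i.d. tapes. Whether the tapes are indexed by arms, agent–arm pairs or tests does not change the law of a run. We use four standard facts.

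**(F1)** For Bernoulli means $p,q\in[1/4,3/4]$, the divergence between the laws of $n$ samples is at most $6n(p-q)^2$. Their likelihood ratio has second moment at most $e^{6n(p-q)^2}$.

**(F2)** For every event $A$, we have $\mathbb P(A)\ln(1/\mathbb Q(A))\le\mathrm{KL}(\mathbb P,\mathbb Q)+\ln2$. Also, $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le\mathrm{KL}(\mathbb P,\mathbb Q)$.

**(F3)** A random list of messages, with their rounds and endpoints, has entropy $O(\Lambda(B+1))$ if its expected length is $B$. This follows from prefix coding.

**(F4)** (Janson [15].) Let a random set contain each element of a finite set independently. Given an indexed family of nonempty subsets $S_\alpha$, let $X$ count those contained in the random set. Let $D$ be the sum of the probabilities that it contains $S_\alpha\cup S_{\alpha'}$, over ordered pairs with $S_\alpha\cap S_{\alpha'}\ne\emptyset$, including $\alpha=\alpha'$. Then $\mathbb P(X=0)\le\exp(-(\mathbb EX)^2/(2D))$.

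In both lower bounds, $B$ denotes the supremum of $\mathbb EC_T$ over instances. We may assume that the claimed bound is positive, which gives $\rho\le\Lambda$. Taking $c$ large then makes any fixed polynomial in $\rho,M,K,\Lambda$ smaller than $T^{1/100}$. Since $R_T\le MT$, either kind of efficiency implies
$$\mathbb ER_T\le\rho H\Lambda+2T^{1/10}. \tag{2}$$
Agents not used in a construction hold only one extra arm, which they share. They have no regret but may relay messages.

### A.1 A Proof of Theorem 1

**The system.** Put
$$s=\lceil6400\rho\rceil,\quad p=2^{1-s},\quad n=\Big\lfloor\min\Big\{\frac{M-1}s,\sqrt{pK}\Big\}\Big\rfloor,\quad k=K-sn-1 .$$
Positivity of the claimed bound gives $n\ge s\Lambda^2$ and $k\ge K/2$. In particular, $n^2\le skp$.

Take $s$ groups of $n$ agents, each agent having a private arm. Each of $k$ *common* arms belongs to one agent from each group. Let $k_j$ count the common arms of agent $j$, so that $\sum_jk_j=sk$. Define
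$$D_j=\sum_{(i,i')}2^{-|(\mathcal A_i\cup\mathcal A_{i'})\setminus\{j\}|}.$$
The sum is over ordered pairs of common arms of $j$ with $|\mathcal A_i\cap\mathcal A_{i'}|\ge2$, including $i=i'$.

Choose the holders of each common arm independently and uniformly. Diagonal pairs contribute $skp$ to $\sum_jD_j$. Two distinct arms have the same holder in a given group with probability $1/n$. Their number of further coincidences is $Z\sim\mathrm{Bin}(s-1,1/n)$, and
$$\mathbb E[2^Z\mathbf 1_{Z\ge1}]=(1+1/n)^{s-1}-(1-1/n)^{s-1}\le3s/n .$$
We can therefore fix a system with
$$\sum_jD_j\le skp+3(skp/n)^2\le4(skp/n)^2. \tag{3}$$

**The instances.** Let $\epsilon=T^{-1/10}$. Common arms have mean $1/2$. Independently, each of the $sn$ agents is *low* or *high* with equal probability. Its private arm has mean $1/2+\epsilon$ if it is low and $3/4$ if it is high. Let $W$ record these choices.

Here $H\le k/\epsilon$. By (2), any instance with $H\le(k+1)/\epsilon$ satisfies
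$$\mathbb ER_T\le2\rho k\Lambda/\epsilon. \tag{4}$$
Say that $j$ is *alone* on a common arm if it is the arm's only low holder. Put $u=\Lambda/(200\epsilon^2)$, and let $O_j$ be the set of common arms that $j$ pulls more than $u$ times.

**Step 1: an agent explores the arms on which it is alone.** Fix $W$, and suppose that $j$ is alone on $i$. Let $A$ be the event that $i$ receives at most $2u$ pulls in total. Let $\mathbb Q$ be the law after raising $\mu_i$ to $1/2+2\epsilon$.

The modified instance has $H\le(k+1)/\epsilon$. On $A$, agent $j$ suffers regret at least $\epsilon T/2$ in it. Thus (4) gives
$$\mathbb Q(A)\le\frac{4\rho k\Lambda}{\epsilon^2T}\le T^{-3/4}.$$
The event $A$ depends on the tape of $i$ only through its first $\lfloor2u\rfloor$ entries. By Cauchy–Schwarz and (F1),
$$\mathbb P(A)^2\le\mathbb Q(A)e^{48u\epsilon^2}\le T^{-1/2}.$$
So, except with probability $kT^{-1/4}\le1/8$, every such arm receives more than $2u$ pulls.

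By (4), high agents pull common arms at most $8\rho k\Lambda/\epsilon\le u/8$ times in expectation. They exceed $u$ such pulls with probability at most $1/8$. Hence, for every $W$, with probability at least $3/4$ each $O_j$ contains all arms on which $j$ is alone.

**Step 2: many agents skip most of their arms.** Each arm in $O_j$ costs a low agent more than $u\epsilon$. By (4),
$$\sum_j\mathbb E\big[|O_j|\,\big|\,j\text{ low}\big]\le800\rho k .$$
Call $j$ *frugal* if $k_j\ge1$ and its term in this sum is at most $k_j/4$. The other agents have $\sum k_j\le3200\rho k$, so
$$\sum_{j\text{ frugal}}k_j\ge sk/2. \tag{5}$$

**Step 3: a frugal agent must learn about $W$.** Fix a frugal $j$ and condition on its being low. Consider the event that $|O_j|\le k_j/2$ and $O_j$ contains every arm on which $j$ is alone. By Step 1 and Markov's inequality, it has probability at least $1/4$.

Now suppose that $W$ and $O_j$ are drawn independently from their marginals, and fix $O_j$ of size at most $k_j/2$. The number of arms outside $O_j$ on which $j$ is alone has mean at least $pk_j/2$. Apply (F4) to the set of high agents and the sets $\mathcal A_i\setminus\{j\}$. It shows that the event now has probability at most $\exp(-p^2k_j^2/(8D_j))$. By (F2),
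$$\mathrm{MI}(W;O_j\mid j\text{ low})\ge\frac{p^2k_j^2}{32D_j}-\ln2 .$$

Let $\Pi_j$ list the messages received by $j$. The set $O_j$ is a function of $\Pi_j$, the agent's own tapes and coins, and the shared string. Given that $j$ is low, the tapes, coins and string are independent of $W$. The mutual information is therefore at most $\mathrm{Ent}(\Pi_j\mid j\text{ low})$.

The conditional expected lengths of the $\Pi_j$ sum to at most $2B$. Sum over frugal agents and use (F3), Cauchy–Schwarz, (3) and (5):
$$O\big(\Lambda(B+sn)\big)\ \ge\ \frac{p^2(sk/2)^2}{32\sum_jD_j}\ \ge\ \frac{n^2}{512}.$$
Since $n\ge s\Lambda^2$, this gives $B=\Omega(n^2/\Lambda)$. Finally, $n^2=\Omega(\min\{M^2/s^2,pK\})$ and $s=O(\Lambda)$, which proves the theorem. ∎

### A.2 A Proof of Theorem 2

**The system.** Put
$$\gamma=10^{-3},\quad m=\lceil\rho/\gamma^2\rceil,\quad k=K-m-1,\quad\eta=T^{-1/10},\quad\epsilon_h=\eta m^{-2h},\quad U=m^{2m}.$$
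Positivity of the claimed bound gives $K\ge m^{6m}$. Agents $h=1,\dots,m$ share $k$ common arms. Agent $h$ has $\omega_h=m^{3h}$ and a private arm of mean $1/2+\epsilon_h$. Suppose, for a contradiction, that
$$B+1\le2\Lambda^{-c}\rho^{-c\rho}K. \tag{6}$$

**The instances.** Let $G=U\lceil64\rho\Lambda U\rceil$ and $\mathcal G=\{\eta/G,2\eta/G,\dots,\eta\}$. This grid contains every $\epsilon_h$. Common arm $i$ has mean $1/2-x_i$, where the $x_i$ are i.i.d. with the following law $\pi$:

- mass $w_h=\epsilon_h/(m\eta)$ is placed at each $\epsilon_h$;
- mass $1/U$ is spread uniformly over $\mathcal G$;
- the remaining mass, at least $1/2$, is placed at $\eta$.

Then $\tilde\Delta_i=x_i+\epsilon_m$. Each of the three parts contributes at most $1/\eta$ to $\mathbb E[1/\tilde\Delta_i]$, so $\mathbb EH\le3k/\eta$.

Choose a common arm $I$ uniformly at random. For any $x$, let $\mathbb P_x$ be the law in which $x_I=x$ and the other $x_i$ are drawn from $\pi$. Let $z_h$ count the pulls of $I$ by agent $h$. Averaging (2) gives
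$$\sum_x\pi(x)\sum_h(\epsilon_h+x)\,\mathbb E_xz_h\le4\rho\Lambda/\eta. \tag{7}$$

**Step 1: some agent explores too little, and the others cannot replace it.** By (7), some agent $j\le m$ has $\mathbb E_\eta z_j\le8\gamma^2\Lambda/\eta^2$. Put
$$\epsilon=\epsilon_j,\qquad N=\Big\lceil\frac{mk\Lambda}{\eta\epsilon}\Big\rceil,\qquad\tau=N\omega_j\le2K^2\Lambda T^{1/5}\le T.$$
Faster agents have $\epsilon_h\ge m^2\epsilon$. Hence (7) gives
$$\mathbb E_\epsilon\sum_{h<j}z_h\le\frac{4\rho\Lambda}{\eta w_jm^2\epsilon}\le\frac{4\gamma^2\Lambda}{\epsilon^2}.$$
The slower agents $j<h\le m$ make at most $2N/m^3$ pulls by round $\tau$. Under the mixture $\sum_x\pi(x)\mathbb P_x$, the index $I$ is independent of the run. So under $\mathbb P_\epsilon$, the expected number of these pulls that go to $I$ is at most
$$\frac{2N}{m^3kw_j}\le\frac{4\gamma^2\Lambda}{\epsilon^2}.$$

Define two events:

- $D$: by round $\tau$, agent $j$ pulls $I$ at most $\gamma\Lambda/\eta^2$ times.
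- $F$: by round $\tau$, the other agents together pull $I$ at most $\gamma\Lambda/\epsilon^2$ times, and $\sum_{i\ne I}1/(x_i+\epsilon_m)\le k/(\gamma\eta)$.

Markov's inequality gives
$$\mathbb P_\eta(D^c)\le8\gamma,\qquad\mathbb P_\epsilon(F^c)\le11\gamma. \tag{8}$$

**Step 2: the messages hardly depend on the mean of $I$.** Let $\Pi$ list all messages. Let $Y$ consist of $I$, the values $(x_i)_{i\ne I}$ and the shared string. We claim that the laws of $(Y,\Pi)$ under $\mathbb P_\eta$ and $\mathbb P_\epsilon$ are within $1/4$ in total variation.

Use one tape per arm. Let $z=\sum_hz_h$ and $z^*=\lfloor G^2/\eta^2\rfloor$. Every grid point has $\pi(x)\ge1/(GU)$, and all gaps of common arms are at least $\eta/U$. By (7) and Markov's inequality,
$$\sum_{x\in\mathcal G}\mathbb P_x(z>z^*)\le\frac{4\rho\Lambda U^2}G\le\frac1{16}. \tag{9}$$

Let $X$ be the first $z^*$ entries of the tape of $I$. Under $\mathbb P_x$, it is independent of $Y$. Put $\iota_x=\mathrm{MI}_x(X;Y,\Pi)=\mathrm{MI}_x(X;\Pi\mid Y)$. Given all the means and the shared string, the $k$ tapes are independent. Their conditional mutual informations with $\Pi$ therefore sum to at most $\mathrm{Ent}(\Pi)$, computed under the mixture. Thus
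$$\sum_{x\in\mathcal G}\iota_x\le GU\sum_x\pi(x)\iota_x\le GU\,\mathrm{Ent}(\Pi)/k. \tag{10}$$

For adjacent grid points $x,x'$, let $\tilde{\mathbb P}$ be $\mathbb P_x$ with $X$ drawn at mean $1/2-x'$ instead. Couple the first $z^*$ tape entries. This shows that the laws of $(Y,\Pi)$ under $\tilde{\mathbb P}$ and $\mathbb P_{x'}$ are within $\mathbb P_{x'}(z>z^*)$.

The density $f(X)$ of $\tilde{\mathbb P}$ with respect to $\mathbb P_x$ has $\mathbb E_xf^2\le e^6$ by (F1). Let $J$ be the joint law of $X$ and $(Y,\Pi)$ under $\mathbb P_x$, and let $J'$ be the product of these two marginals. For any event $A$ determined by $(Y,\Pi)$, Cauchy–Schwarz and (F2) give
$$|\tilde{\mathbb P}(A)-\mathbb P_x(A)|=\Big|\int f\mathbf 1_A\,\big(\sqrt{dJ}+\sqrt{dJ'}\big)\big(\sqrt{dJ}-\sqrt{dJ'}\big)\Big|\le2e^3\sqrt{\iota_x}.$$
Sum along the grid from $\eta$ to $\epsilon$. By (9) and (10), the total variation distance is at most
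$$\frac1{16}+2e^3G\sqrt{U\,\mathrm{Ent}(\Pi)/k}.$$
Since $G^2U\le\rho^{O(\rho)}\Lambda^2$, assumption (6) and (F3) make this at most $1/4$.

**Step 3: cut and paste.** Define $\mathbb P_{x,y}$ like $\mathbb P_x$, except that arm $I$ has mean $1/2-x$ for agent $j$ and mean $1/2-y$ for the others. Give each agent its own tapes. Given $Y$, the randomness of $j$ is independent of that of the others.

The event $\Pi=\sigma$ says that each of these two sides, when fed its incoming messages from $\sigma$, produces its messages in $\sigma$. Hence there is a factorization
$$\mathbb P_{x,y}(\Pi=\sigma,D,F\mid Y)=\alpha_x(\sigma,D)\,\beta_y(\sigma,F),$$
and likewise with $D$ or $F$ omitted. Since $\mathbb E_Y\sum_\sigma\alpha_\epsilon(\sigma)\beta_\eta(\sigma)=1$, Cauchy–Schwarz gives
$$\sqrt{\mathbb P_{\eta,\epsilon}(D\cap F)}\ \ge\ \mathbb E_Y\sum_\sigma\sqrt{\mathbb P_\eta(\Pi=\sigma,D\mid Y)\,\mathbb P_\epsilon(\Pi=\sigma,F\mid Y)}.$$
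Bound each geometric mean below by the minimum of its two terms. By Step 2 and (8), the right side is at least $1-1/4-19\gamma\ge1/2$. Therefore $\mathbb P_{\eta,\epsilon}(D\cap F)\ge1/4$.

**Step 4: a better arm goes unnoticed.** Compare $\mathbb P_{\eta,\epsilon}$ with $\mathbb P_{-2\epsilon}$, under which $I$ has mean $1/2+2\epsilon$ for everyone. Use one tape of $I$ for agent $j$ and another for the rest. The event $D\cap F$ depends on at most the first $\gamma\Lambda/\eta^2$ and $\gamma\Lambda/\epsilon^2$ entries of these tapes, respectively.

By (F1), the divergence on these entries is at most $108\gamma\Lambda$. By (F2),
$$\mathbb P_{-2\epsilon}(D\cap F)\ge T^{-432\gamma}/16>1/T .$$

In the new instances, the gaps of the other common arms have not decreased. Arm $I$ and the private arms each have $\tilde\Delta=0$ or $\tilde\Delta\ge\epsilon$. On $F$, therefore,
$$H\le\frac k{\gamma\eta}+\frac{m+1}\epsilon\le\frac{2k}{\gamma\eta},\qquad\text{so}\qquad\rho H\Lambda+T^{1/10}\le\frac{3\gamma mk\Lambda}\eta .$$
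Agent $j$ now loses at least $\epsilon$ whenever it does not pull $I$. On $D$, its regret is at least
$$\epsilon\big(N-\gamma\Lambda/\eta^2\big)\ge(mk-1)\Lambda/\eta,$$
which exceeds the allowance. So the allowance is exceeded with probability greater than $1/T$ under a mixture of instances, contradicting efficiency. Thus (6) is false, and the theorem follows. ∎

### A.3 A Proof of Theorem 3

We treat both algorithms together, taking $\Gamma=4$ for CO-DISPATCH. Since $n_L>MT$, no level-$L$ test passes and no level-$L$ batch is open. Levels therefore never exceed $L$. Each arm has at most two tests per level, counting an interrupted one.

Give each possible test its own tape. Call a run *clean* if, on every such tape and for every $n\le MT$, the mean of the first $n$ entries is within $\mathrm{CI}(n)$ of the true mean. By Hoeffding's inequality, a run is not clean with probability at most $4KLMTe^{-2a}\le4T^{-2}$.

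**Lemma 1.** *In a clean run, $v_j\le\mu_j^*$ and $i_j^*\in\mathcal C_j$ always hold. If agent $j$ supplies the $n$-th sample of a level-$\ell$ test of arm $i$, then*
$$\mu_j^*\le V_i+2\delta_{\ell-1},\qquad\Delta_{ji}\le2\delta_{\ell-1}+4\sqrt{a/n}. \tag{11}$$
*If this is the last sample of a passed test, then $\Delta_{ji}\le3\delta_{\ell-1}$.*

*Proof.* After a pass, $\hat\mu-\delta_\ell/2$ lies in $[\mu_i-\delta_\ell,\mu_i]$. This preserves $v_j\le\mu_j^*$ and gives $\mu_i\le V_i+\delta_\ell$ after the update. A failure gives $\mu_i<V_i$, so a failed arm is optimal for nobody.

Floors never decrease, so every undiscarded arm satisfies $\mu_i\le V_i+\delta_{\ell(i)-1}$. Rule (1) therefore never removes $i_j^*$ from $\mathcal C_j$.

If $j$ is eligible for $i$ at level $\ell$, then $\ell(i_j^*)\ge\ell$ and (1) fails for $i$. Hence
$$\mu_j^*\le V_{i_j^*}+\delta_{\ell-1}\le v_j+\delta_{\ell-1}\le V_i+2\delta_{\ell-1}.$$
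For $n\ge2$, the test has survived a check against the current floor with at least $n/3$ samples. Thus $V_i-\mu_i\le2\sqrt{3a/n}$, which gives the second inequality. For $n=1$, that inequality is trivial. Finally, a pass implies $V_i-\mu_i\le\delta_\ell$ for the floor used in the check. ∎

**Lemma 2.** *In a clean run, the regret of work pulls is $O\big((\lambda^2+\log_\lambda\Gamma)\,aH\big)$.*

*Proof.* Arms with $\tilde\Delta_i=0$ cost nothing. We divide the level-$\ell$ tests of the other arms into three cases.

*Case 1: $\tilde\Delta_i\le4\delta_{\ell-1}$.* By (11), the test costs at most
$$2\delta_{\ell-1}n_\ell+8\sqrt{an_\ell}\le16a\lambda^2/\delta_{\ell-1}.$$
The geometric sum over these levels is $O(a\lambda^2/\tilde\Delta_i)$.

In the other two cases, $\tilde\Delta_i>4\delta_{\ell-1}$, and so $\ell\ge2$. By (11), a pull with positive regret has $\tilde\Delta_i\le\Delta_{ji}\le8\sqrt{a/n}$. The test therefore costs at most
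$$\sum_{n\le64a/\tilde\Delta_i^2}8\sqrt{a/n}\le128a/\tilde\Delta_i. \tag{12}$$

*Case 2: $4\delta_{\ell-1}<\tilde\Delta_i\le\Gamma\delta_{\ell-2}$.* Each arm has at most $2+\log_\lambda\Gamma$ such levels, so (12) suffices.

*Case 3: $\tilde\Delta_i>\Gamma\delta_{\ell-2}$.* If $i$ is optimal for some agent, then $V_i\le\mu_i$. By (11), every tester has $\Delta_{ji}\le2\delta_{\ell-1}<\tilde\Delta_i$, so the test costs nothing.

Otherwise, every holder of $i$ has gap greater than $3\delta_{\ell-2}$. By Lemma 1, the arm failed at level $\ell-1$. Since it was not discarded, it belonged to an open batch $\mathcal B$ at that level.

Such a batch has more than $1+|\mathcal B|/\Gamma$ passed arms, at most one of which is optimal for the tester. By Lemma 1, the others lie in
$$S_\ell=\{i':0<\tilde\Delta_{i'}\le3\delta_{\ell-2}\}.$$
Batches of the same level are disjoint, so at most $\Gamma|S_\ell|$ arms incur Case 3 regret at level $\ell$. By (12), the total is at most
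$$\sum_{\ell\ge2}\Gamma|S_\ell|\cdot\frac{256a}{\Gamma\delta_{\ell-2}}\le256a\cdot6H .\qquad∎$$

**Lemma 3.** *Outside an event of probability $T^{-2}$, every agent in a clean run is idle in at most $Q$ epochs.*

*Proof.* Fix an arm $i$ and a level $\ell$. Call this pair *pending* while $i$ is unlisted, undiscarded, and has not begun its level-$\ell$ test. Let $\beta_j$ count the past epochs in which $j$ was idle and eligible for $i$ at level $\ell$. Put $\Phi=\sum_{j\in\mathcal A_i}2^{\beta_j}$.

Candidate sets only shrink and levels only rise. An agent now eligible for $i$ at level $\ell$ has therefore been eligible ever since it reached that level. For such an agent, $\beta_j=b_j$.

Consider an epoch in which the pair is pending and some agent is eligible for $i$ at level $\ell$. Condition on the past, all reward tapes and the allotments of all other arms. Let $Z$ be the set of eligible agents that would be idle if they were not allotted $i$. Arm $i$ is allotted to a member of $Z$ with probability
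$$q=\frac{\sum_{j\in Z}2^{\beta_j}}{\sum_{j\text{ eligible}}2^{\beta_j}} .$$
In that case its test begins, and the pair stops being pending. Otherwise, the idle eligible agents are exactly those in $Z$, and $\Phi$ grows by a factor of at most $1+q$. In all other epochs with the pair pending, $\Phi$ is unchanged.

Since $(1-q)(1+q)\le1$, the process $\Phi\mathbf 1\{\text{pending}\}$ is a nonnegative supermartingale that starts at no more than $M$. By the maximal inequality and a union bound over pairs, the probability that any pending pair has $\Phi\ge2^{5L}$ is at most $KLM2^{-5L}\le T^{-2}$.

Suppose that this does not happen. After $5L$ idle epochs at one level, agent $j$ is then eligible only for listed arms. In each further idle epoch, all requests of these arms are filled, since the coordinator would otherwise have given $j$ more pulls.

A filled request takes a test from $n$ to $\min\{2n+1,n_\ell\}$ samples. After $2L+1$ such epochs, an unfinished test would have more than $MT$ samples, which is impossible. The agent must therefore have changed level. It is idle in at most $L(7L+1)\le Q$ epochs in total. ∎

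We now finish the proof of Theorem 3. With probability at least $1-5T^{-2}\ge1-1/T$, the conclusions of all three lemmas hold.

Fix an agent $j$. A working period that has begun by round $t$ contains at most $\theta_jt/(2Q)+2$ of its pulls. By Lemma 3, the agent makes at most $\theta_jt/2+2Q$ spare pulls up to round $t$. By then it has made at least $\theta_jt-1$ pulls in all, at most $2dE$ of them during pauses. Hence, for every $t$,
$$\#\text{spare}(t)-\#\text{work}(t)\le4Q+1+2dE .$$
At the last spare pull that finds the queue empty, the left side equals the total number of such pulls. Every other spare pull repeats a distinct work pull of the same agent. Therefore
$$R_T\le2R_{\mathrm{work}}+M(4Q+1+4dE).$$
For CO-SCAN, $\lambda^2+\log_\lambda\Gamma=O(\rho)$. For CO-DISPATCH, this quantity is a constant. Lemma 2 now gives the high-probability bounds. The exceptional event adds at most $M$ to the expectation. ∎

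### A.4 A Proof of Theorem 4

Every transmitted item has $O(\log T)$ bits. In particular, an estimate $v_h$ is encoded by a level and a number of successes.

Let $K'$ be the number of arms ever listed. Each job either fills an agent's working period or completes a request. There are at most $ME$ jobs of the first kind. A listed test has $O(L)$ completed requests, so there are $O(K'L^2)$ jobs of the second kind. A job and its report take $O(1)$ messages. Taking $K'=K$ proves the bound for CO-DISPATCH.

In CO-SCAN, there are at most $ME$ batches and at most $ME$ interrupted tests. Closed batches are disjoint, because their arms are never unlisted again. Each lists at most $1+|\mathcal B|/\Gamma$ arms. Thus
$$K'\le2ME+K/\Gamma .$$
Reporting the indices of newly listed arms takes $O(K')$ messages. The remaining reports and the bulletins take $O(M^2)$ messages per epoch. Altogether,
$$C_T=O(M^2E+K'L^2)=O\big(M^2\Lambda^3+M\Lambda^5+\rho^{-\rho}K\Lambda^2\big).\qquad∎$$
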